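\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Doubly robust confidence intervals for causal effects\\ under unknown adaptive decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We derive finite-sample confidence intervals and confidence sequences
  for a back-door causal effect with a $d$-dimensional confounder
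  when the decisions follow an unknown strategy that may depend on the whole past.
  The propensity at each step has H\"older smoothness $\alpha$,
  and the outcome probability has smoothness $\beta$.
  The propensities need not converge,
  and the distribution of the confounder is arbitrary.
  Suppose $\alpha+\beta>d/2$, which is the threshold known from the IID theory,
  and the average propensity is at least a given positive function $g$.
  Then our intervals have width of order $N^{-1/2}$,
  and their midpoint is asymptotically normal
  with variance equal to the efficiency bound for IID data with propensity $g$.
  The order of the observations is essential:
  if $\alpha<d/2$, no estimator that ignores it is $\sqrt N$-consistent,
  however large $\beta$ is.
\end{abstract}

\section{Introduction}

Adjusting for a continuous confounder involves two unknown functions,
the propensity and the outcome probability.
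A central fact of causal inference, a form of double robustness,
is that smoothness of one compensates for roughness of the other.
If their H\"older exponents are $\alpha$ and $\beta$ and the dimension is $d$,
efficient estimation at the rate $N^{-1/2}$ is possible when $\alpha+\beta>d/2$
\cite{Robins:2008,Liu:2017},
and this rate is unattainable when $\alpha+\beta<d/2$ \cite{Robins:2009}.
This theory assumes IID (independent and identically distributed) observations,
so the decision maker is not allowed to learn.

Vovk and Wang \cite{VW:2026}, developing \cite{Vovk:1996},
remove this restriction.
Under their \emph{strong interpretation} of a causal diagram,
each decision may depend on the whole past in an unknown way.
They obtain finite-sample confidence intervals
for a confounder with $k<\infty$ values.
The width is at least of order $k^{3/2}N^{-1/2}$,
so discretizing a continuous confounder does not give the rate $N^{-1/2}$.

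There are two reasons to expect double robustness to fail under the strong interpretation.
Each propensity is used only once, and so cannot be estimated.
Besides, later propensities can be correlated with the noise in earlier outcomes.
Our main result is that double robustness nevertheless survives,
with the same smoothness threshold and the same asymptotic variance.

We describe the setting in Sect.~\ref{sec:effect} and the estimator in Sect.~\ref{sec:estimator}.
Section~\ref{sec:fixed} contains the main results:
a finite-sample confidence interval, a bound on its width, and a central limit theorem.
In Sect.~\ref{sec:anytime} we turn the intervals into a confidence sequence.
In Sect.~\ref{sec:necessity} we show that double robustness does fail
for every estimator that is symmetric in the observations,
as the estimators of the IID theory are.
Section~\ref{sec:conclusion} lists open questions.

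Most work on inference from adaptively collected data
assumes that the propensities have been recorded;
see, e.g., \cite{Hadad:2021,Bibaut:2021,WS:2024}.
The closest result for unknown propensities that we know of is Kato's \cite{Kato:2021}.
It requires the average propensity to converge at a suitable rate,
together with product conditions on the errors of preliminary estimators.
Shen et al.\ \cite{Shen:2026} prove efficiency in linear models of growing dimension
under a stability condition on the design,
and Li and Simchi-Levi \cite{Li:2026} study efficiency bounds
in terms of the average propensity.
We assume neither convergence nor stability.
We also do not need the upper and lower bounds on the density of the confounder
imposed in the IID result of \cite{Liu:2017}.

\section{Causal effect}
\label{sec:effect}

We observe $(Z_n,X_n,Y_n)$, $n=1,\dots,N$,
where $Z_n\in[0,1]^d$ is the confounder, $X_n$ the decision, and $Y_n$ the outcome.
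Fix a decision $\tilde x$ and an outcome $y$, and set
$A_n:=1_{\{X_n=\tilde x\}}$ and $U_n:=1_{\{Y_n=y\}}$.
Observation $n$ is \emph{treated} if $A_n=1$.

The past is described by a filtration $\FF_0\subseteq\FF_1\subseteq\cdots$.
Apart from the first $n$ observations,
$\FF_n$ may contain information hidden from the statistician.
The strong interpretation of the back-door diagram means that
$Z_n$ is independent of $\FF_{n-1}$ and has a fixed distribution $P$, and
\begin{equation}\label{eq:model}
  \E(A_n\mid\FF_{n-1},Z_n)=\pi_n(Z_n),
  \qquad
  \E(A_nU_n\mid\FF_{n-1},Z_n)=\pi_n(Z_n)\mu(Z_n).
\end{equation}
Here the \emph{outcome probability} $\mu:[0,1]^d\to[0,1]$ is a fixed function,
and the \emph{propensity} $\pi_n:[0,1]^d\to[0,1]$
is an $\FF_{n-1}$-measurable random function.
None of $P$, $\mu$, $\pi_n$ is known.
The \emph{causal effect} is given by the back-door formula \cite[Theorem~3.3.2]{Pearl:2009}:
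\[
  \theta:=P(y\mid\Do(\tilde x))=\int\mu\,dP.
\]

For $s,L>0$, let $\CC(s,L)$ be the class of functions $f$ on $[0,1]^d$ such that,
on each closed cube of side $h$ in $[0,1]^d$,
\begin{itemize}
\item
  the oscillation $\sup f-\inf f$ is at most $Lh^{s\wedge1}$, and
\item
  $f$ is uniformly within $Lh^s$ of a polynomial of degree less than $s$.
\end{itemize}
By Taylor's theorem, every H\"older ball with exponent $s$ lies in some $\CC(s,L)$.
We fix $\alpha,\beta,L>0$ and assume throughout that
\begin{equation}\label{eq:smooth}
  \mu\in\CC(\beta,L),
  \qquad
  \pi_n\in\CC(\alpha,L)\text{ for all }n.
\end{equation}
By a \emph{model} we mean any process satisfying the assumptions of this section.
Nothing links $\pi_n$ to $\pi_{n+1}$,
and the propensities may vanish for long periods.
Our results about accuracy involve only the random \emph{average propensity}
\[
  \bar\pi_N:=\frac1N\sum_{n=1}^N\pi_n.
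\]

\section{The estimator}
\label{sec:estimator}

To break ties, we attach to each $Z_n$ an independent random mark, uniform on $[0,1]$,
and call the marked point a \emph{unit}.
We regard the mark as part of $Z_n$ and add it to $\FF_n$;
this does not affect our assumptions.

Fix an integer $\ell\ge\max(\alpha,\beta)$.
We select disjoint sets of units, called \emph{groups},
and let $N_0$ be the number of units left over.
Each group is assigned a dyadic cube containing it
and positive integer \emph{quotas} $q_1,\dots,q_\ell$.
These choices, which we call the \emph{tuning},
may depend on $\FF_0$ and on the \emph{unordered} set of all $N$ units, but on nothing else.

Consider one group $S$.
Let $m$ be its size and $h$ the side of its cube;
we suppress the dependence on $S$ in our notation.
For $z\in S$, let $z^\circ$ be $z$ with its coordinates rounded down to multiples of $h^\ell$.
Let $\Pi_j$ be the space of functions $z\mapsto p(z^\circ)$ on $S$,
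where $p$ is a polynomial of total degree at most $j\ell$.
Thus $\Pi_0$ consists of the constants, and
\begin{equation}\label{eq:product}
  \Pi_1\cdot\Pi_{j-1}\subseteq\Pi_j.
\end{equation}

Let $z_1,\dots,z_m$ be the units of $S$ in their order of arrival,
and let $a_t$ and $u_t$ be the values of $A_n$ and $U_n$ for $z_t$.
Set $B_t:=\{z_t,\dots,z_m\}$,
and write $\langle f\rangle_t$ for the mean of $f$ over $B_t$.

We process the units in steps $t=1,2,\dots$,
which are arranged in consecutive rounds $j=1,\dots,\ell$.
We maintain a function $R_t$ on $B_t$, the \emph{debt}, starting from $R_1:=1$.
Let $t_j$ be the first step of round $j$.
At step $t$ of round $j$,
let $w_t$ be the restriction of $R_{t_j}/q_j$ to $B_t$,
and let $H_t$ be the matrix of the orthogonal projection of $\R^{B_t}$
onto the restriction of $\Pi_j$ to $B_t$.
Set
\begin{align}
  c_t&:=a_tw_t(z_t)\bigl(1-H_t(z_t,z_t)\bigr),\label{eq:weight}\\
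  R_{t+1}(z)&:=R_t(z)-(m-t)a_tw_t(z_t)H_t(z,z_t),\qquad z\in B_{t+1}.\label{eq:update}
\end{align}
Round $j$ ends as soon as it has processed $q_j$ treated units.
We stop after round $\ell$ or after step $m-1$, whichever comes first,
and let $T$ be the number of steps made.
The estimator is
\begin{equation}\label{eq:estimator}
  \hat\theta:=\sum_S\frac mN\sum_{t=1}^Tc_tu_t.
\end{equation}

Informally, $\langle R_t\mu\rangle_t$ is the part of the group mean $\langle\mu\rangle_1$
that is still to be estimated before step $t$,
and each treated unit pays off some of it.
Given $B_t$, the next unit is uniformly distributed on $B_t$,
whatever the decision maker does.
The bias of step $t$ turns out to be
the inner product of $\pi_nw_t$ with the residual $\mu-H_t\mu$.
Since the degree is raised in each round,
\eqref{eq:product} puts $\pi_nw_t$ close to $\Pi_j$ for \emph{every} smooth $\pi_n$.
The bias is therefore a product of two approximation errors,
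although $\pi_n$ is never estimated.
Closing the rounds by quotas makes the debt shrink from round to round
and makes the variance asymptotically deterministic.

Several of these devices have precedents.
Using a prescribed number of the earliest treated observations
is a form of inverse sampling \cite{Haldane:1945};
Vovk and Wang \cite{VW:2026} use a dyadic version of it.
Weights computed online so as to drive an imbalance to zero
appear in adaptive linear regression \cite{Deshpande:2018}.
The numbers $(\mu-H_t\mu)(z_t)$ are, up to scaling,
recursive residuals \cite{Brown:1975} taken in reverse time.
Conditioning on an unordered sample is standard in conformal prediction \cite{Vovk:2005}.

\section{Confidence intervals with a fixed horizon}
\label{sec:fixed}

The results of this section are proved in Appendix~\ref{app:upper}.
Let $\|f\|$ and $\osc f$ be the maximum of $|f|$ and the oscillation of $f$
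over the domain of $f$, which is $B_t$ for $w_t$ and $R_t$.
Define the observable quantities
\begin{align*}
  r_t&:=4Lh^\beta\sqrt m\,\|w_t\|+\frac{\osc R_t+Lh^{\beta\wedge1}\|R_t\|}{m-t},\\
  W&:=\frac1N+\sum_S\frac{m^2}{N^2}\sum_{t=1}^T(c_t^2+r_t^2),\\
  D&:=\frac{N_0}{N}+\sum_S\frac mN
    \left(\|R_{T+1}\|+4L^2h^{\alpha+\beta}\sum_{t=1}^T\|w_t\|\right).
\end{align*}
The first theorem holds for every $N$ and every tuning,
and it needs no lower bound on the propensities.

\begin{theorem}\label{thm:valid}
  Fix $\delta\in(0,1)$ and $v>0$.
  In every model, the interval with midpoint \eqref{eq:estimator} and half-width
  \begin{equation}\label{eq:half}
    D+(v+W)\sqrt{\frac{\ln\frac2\delta}{8v}}
  \end{equation}
  contains $\theta$ with probability at least $1-\delta$.
\end{theorem}

To bound the half-width we need a specific tuning.
Set
\[
  \ell:=\lceil\log_2N\rceil,\qquad K:=\ell^{4d+5},\qquad M:=K^5.
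\]
Let $h_0$ be the smallest integer power of $2$ that is at least $N^{-1/(3d)}$,
and call the dyadic cubes of side $h_0$ \emph{coarse}.
Lemma~\ref{lem:groups} in Appendix~\ref{app:upper}
constructs groups of size between $M/2$ and $M$,
each inside a coarse cube,
in which no unit has much leverage for polynomial regression.

Fix $\epsilon\in(0,1]$.
A \emph{plan} is an $\FF_0$-measurable function $g:[0,1]^d\to[\epsilon,1]$,
chosen by the statistician, that is constant on each coarse cube.
It is the average propensity on which the statistician counts.
A group on which the plan takes the value $g$ receives the quotas
\[
  q_1:=\lceil(g-6/\ell)m\rceil,
  \qquad
  q_2=\dots=q_\ell:=\lceil m/\ell^2\rceil.
\]
We call this the \emph{standard tuning}.
(If $N$ is too small for it to be well defined, we form no groups, so that $D=1$.)
For large $N$ the resulting estimator does not depend on $\alpha$, $\beta$, or $L$.
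The large powers of $\ell$ serve to shorten the proofs;
we do not propose them for practical use.

\begin{theorem}\label{thm:width}
  Use the standard tuning with the constant plan $g=\epsilon$, and set $v:=(1+1/\epsilon)/N$.
  If $N$ is sufficiently large, then with probability at least $1-1/N$
  either $\inf\bar\pi_N<\epsilon$ or the half-width \eqref{eq:half} is at most
  \begin{equation}\label{eq:width}
    (1+o(1))\sqrt{\frac{(1+1/\epsilon)\ln\frac2\delta}{2N}}
    +\ell^{20d+27}\left(N^{-(\alpha+\beta)/d}+N^{-2/3}\right).
  \end{equation}
  The required size of $N$ and the term $o(1)$ depend only on $d,\alpha,\beta,L,\epsilon$.
\end{theorem}

For $\alpha+\beta>d/2$ the second term of \eqref{eq:width} is negligible.
In this case we can also find the limit distribution of the midpoint.
Set
\[
  V(g):=\Var_P\mu+\int\frac{\mu(1-\mu)}{g}\,dP,
  \qquad
  \hat V:=\sum_S\frac mN\left((\hat p-\hat\theta)^2+\frac{\hat p(1-\hat p)}{g}\right),
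\]
where $\hat p$ is the sum of $a_tu_t/q_1$ over the first round in $S$.

\begin{theorem}\label{thm:CLT}
  Let $\alpha+\beta>d/2$, and use the standard tuning.
  The model and the plan may depend on $N$, with $d,\alpha,\beta,L,\epsilon$ fixed.
  Suppose that $\P(\bar\pi_N\ge g\text{ everywhere})\to1$
  and that $V(g)$ converges in probability to a constant $V$.
  Then $\hat V\to V$ in probability and
  \[
    \sqrt N\,(\hat\theta-\theta)\to\mathcal N(0,V)\quad\text{in distribution}.
  \]
\end{theorem}

Neither the threshold nor the variance can be improved,
because IID models are among our models.
If $\alpha+\beta<d/2$, the minimax rate over H\"older balls in the IID setting
is no faster than $N^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$
\cite[Theorem~3.1]{Robins:2009},
which is slower than $N^{-1/2}$.

As for the variance, let $g_0\in\CC(\alpha,L)$ take values in $[\epsilon,1]$,
and let the plan be the infimum of $g_0$ on each coarse cube.
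Theorem~\ref{thm:CLT} gives the variance $V(g_0)$
for all strategies with $\bar\pi_N\ge g_0$.
One of them is the IID strategy $\pi_n=g_0$.
For it $V(g_0)$ is the semiparametric efficiency bound,
i.e., the smallest asymptotic variance of a regular estimator,
even if the propensity is known \cite{Hahn:1998}.
So the whole class of unknown adaptive strategies with $\bar\pi_N\ge g_0$
is asymptotically no harder than this one known IID strategy.

\begin{remark}
  The plan can be learned when the average propensity does converge.
  Fix a model in which $\bar\pi_N$ converges uniformly, in probability,
  to an unknown non-random function $\pi_\infty>\epsilon$.
  Given $\eta>0$, take the dyadic cubes of a fixed side $h$ with $Lh^{\alpha\wedge1}\le\eta$.
  Move the first $\lceil\sqrt N\rceil$ observations into $\FF_0$.
  On each cube let $g$ be the fraction of treated observations among them minus $2\eta$,
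  or $\epsilon$ if this is larger or the cube is empty.
  By the martingale law of large numbers,
  $g$ converges in probability to a non-random function
  that is uniformly smaller than $\pi_\infty$
  and is at least $\pi_\infty-3\eta$ $P$-almost everywhere.
  Theorem~\ref{thm:CLT} then gives a variance that tends to $V(\pi_\infty)$ as $\eta\to0$.
  If $\bar\pi_N$ fails to converge, the interval of Theorem~\ref{thm:valid} is still valid.
\end{remark}

\section{The anytime-valid setting}
\label{sec:anytime}

We now dispense with both the horizon and the plan.
For integers $1\le i\le k$, let $I_{i,k}$ be the interval of Theorem~\ref{thm:width}
computed from the first $2^k$ observations,
with $\epsilon=2^{-i}$ and with $\delta$ replaced by
\[
  \delta_{i,k}:=\frac{\delta}{i(i+1)k(k+1)}.
\]
Let $I_N$ be the intersection of $[0,1]$ and all $I_{i,k}$ with $2^k\le N$.

\begin{corollary}\label{cor:anytime}
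  In every model, $\P(\forall N:\theta\in I_N)\ge1-\delta$.
  If $\alpha+\beta>d/2$, then almost surely on the event $\liminf_N\inf_z\bar\pi_N(z)>0$
  the length of $I_N$ is
  \[
    O\left(\sqrt{\frac{\ln\ln N}{N}}\right).
  \]
\end{corollary}

\begin{proof}
  The first statement follows from Theorem~\ref{thm:valid},
  since $\sum\delta_{i,k}\le\delta$.
  For fixed $i$, the exceptional probabilities $2^{-k}$ in Theorem~\ref{thm:width} are summable.
  By the Borel--Cantelli lemma,
  almost surely on the event that the lower limit exceeds $2^{-i}$,
  the bound \eqref{eq:width} holds for $I_{i,k}$ for all large $k$.
  Take $k=\lfloor\log_2N\rfloor$ and note that $\ln(2/\delta_{i,k})=O(\ln\ln N)$.
\end{proof}

The iterated logarithm is needed even when there is no confounder;
see \cite[Proposition~11]{Duchi:2024} and its use in \cite{VW:2026}.

\section{The necessity of using the order of the observations}
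\label{sec:necessity}

Call a (possibly randomized) estimator \emph{symmetric}
if its distribution given the data is unchanged
when the $N$ observations $(Z_n,X_n,Y_n)$ are permuted.
In the IID setting nothing is lost by symmetry.
Matching, augmented inverse probability weighting with estimated propensities,
and the higher-order estimators of \cite{Robins:2008,Liu:2017}
are symmetric when their sample splits and tie-breaks are random.
It is well known that adaptive sampling biases sample means \cite{Nie:2018,Shin:2019}.
The next theorem, proved in Appendix~\ref{app:lower},
shows that no symmetric correction can repair this.

\begin{theorem}\label{thm:order}
  Let $\alpha<d/2$, and let $\beta,L>0$ be arbitrary.
  There is $c>0$ with the following property.
  For any symmetric estimators $\tilde\theta_N$ there are models, one for each $N$,
  such that $\P(\inf\bar\pi_N\ge1/4)\to1$ and
  \[
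    \liminf_{N\to\infty}
    \P\left(|\tilde\theta_N-\theta|\ge c\,(N\ln N)^{-\frac{\alpha+\beta}{2\beta+d}}\right)
    \ge\frac12.
  \]
\end{theorem}

The exponent $(\alpha+\beta)/(2\beta+d)$ is less than $1/2$.
So symmetric estimators need $\alpha\ge d/2$ to attain the rate $N^{-1/2}$,
and no finite smoothness of $\mu$ relaxes this requirement.
For example, let $d=3$ and $\alpha=\beta=1$.
Then the worst-case error of every symmetric estimator is at least of order $(N\ln N)^{-2/5}$,
whereas the error of \eqref{eq:estimator} is of order $N^{-1/2}$.

\section{Conclusion}
\label{sec:conclusion}

Under the strong interpretation of the back-door diagram,
the smoothness threshold and the efficiency bound of the IID theory remain attainable.
For $\alpha<d/2$, attaining them requires the order of the observations.
We leave the following questions open.
\begin{itemize}
\item
  On the boundary $\alpha+\beta=d/2$, our bound \eqref{eq:width} exceeds $N^{-1/2}$
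  by a power of $\ln N$. Can this factor be removed?
\item
  Does double robustness survive for the front-door criterion with a continuous mediator,
  or when several decisions are made for each unit?
  In the latter case the units that reach the second decision are not exchangeable,
  and our argument does not apply.
\item
  Which tunings make the interval of Theorem~\ref{thm:valid} short for moderate $N$?
\end{itemize}

\appendix
\section{Proofs for Sect.~\ref{sec:fixed}}
\label{app:upper}

We use the following standard facts.
A centred random variable $\xi$ with values in an interval of length $r$
satisfies $\E e^{\lambda\xi}\le e^{\lambda^2r^2/8}$ (Hoeffding's lemma).
Hence, if each of $m$ martingale differences lies in a predictable interval of length $r$,
the probability that some partial sum exceeds $x$ in absolute value
is at most $2\exp(-2x^2/(mr^2))$.
The same bound holds for the centred sum of $m$ draws without replacement
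from a population of range $r$ \cite{Hoeffding:1963}.
We call both bounds Hoeffding's inequality.
Finally, the row sums of a square-integrable martingale difference array
converge to $\mathcal N(0,V)$
if the sums of the conditional variances converge in probability to a constant $V$
and the conditional Lindeberg sums converge in probability to $0$
\cite[Corollary~3.1 and the remarks following it]{Hall:1980}.

The \emph{label} of a unit says which group, if any, contains it.
Let $\GG_n$ be generated by $\FF_n$, the unordered set of all $N$ units,
and the sequence of labels of $Z_1,\dots,Z_N$.
The arrival times of the members of each group are $\GG_0$-measurable.
Suppose $Z_n$ is the unit $z_t$ of a group.
Then $\GG_{n-1}$ determines $B_t$ and whether step $t$ is made;
if it is, $\GG_{n-1}$ also determines its round, $R_t$, $w_t$, and $H_t$.

\begin{lemma}\label{lem:uniform}
  Given $\GG_{n-1}$, the unit $Z_n=z_t$ is uniformly distributed on $B_t$.
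  The equalities \eqref{eq:model} hold with $\GG_{n-1}$ in place of $\FF_{n-1}$.
\end{lemma}

\begin{proof}
  The units $Z_n,\dots,Z_N$ are IID and independent of $\FF_{n-1}$.
  Given $\FF_{n-1}$ and the unordered set of units, the groups are known,
  and all orders of the remaining units are equally likely.
  Conditioning further on the labels leaves all orders within each group equally likely.
  Next, $(Z_{n+1},\dots,Z_N)$ is independent of $\FF_n$.
  So \eqref{eq:model} holds conditionally on $\FF_{n-1},Z_n,\dots,Z_N$,
  and therefore conditionally on $\GG_{n-1},Z_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
  Fix a group.
  If $f\in\CC(s,L)$ and $s\le\ell$,
  then $|f(z)-f(z^\circ)|\le Lh^{\ell(s\wedge1)}\le Lh^s$,
  and $z^\circ$ lies in the cube of the group.
  Hence each $\pi_n$ is within $2Lh^\alpha$ of an element of $\Pi_1$,
  and $\mu$ is within $2Lh^\beta$ of an element of $\Pi_1$.
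  In particular, the residual $e_t:=\mu-H_t\mu$ on $B_t$ satisfies
  \begin{equation}\label{eq:residual}
    \langle e_t^2\rangle_t^{1/2}\le2Lh^\beta,
    \qquad
    \|e_t\|\le2Lh^\beta\sqrt m.
  \end{equation}

  By \eqref{eq:update} and the symmetry of $H_t$,
  \[
    \langle R_{t+1}\mu\rangle_{t+1}
    =\langle R_t\mu\rangle_{t+1}
    -a_tw_t(z_t)\bigl((H_t\mu)(z_t)-H_t(z_t,z_t)\mu(z_t)\bigr).
  \]
  Also, $\langle f\rangle_{t+1}=\langle f\rangle_t+(\langle f\rangle_t-f(z_t))/(m-t)$
  for every $f$.
  Combining these equalities with \eqref{eq:weight} gives
  \begin{equation}\label{eq:identity}
    c_tu_t+\langle R_{t+1}\mu\rangle_{t+1}-\langle R_t\mu\rangle_t
    =c_t(u_t-\mu(z_t))+\zeta_t,
  \end{equation}
  where
  \[
    \zeta_t:=a_tw_t(z_t)e_t(z_t)
    +\frac{\langle R_t\mu\rangle_t-R_t(z_t)\mu(z_t)}{m-t}.
  \]

  Let $z_t=Z_n$, and condition on $\GG_{n-1}$.
  By \eqref{eq:residual} and the inequality
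  $\osc(R_t\mu)\le\osc R_t+Lh^{\beta\wedge1}\|R_t\|$,
  the values of $\zeta_t$ lie in an interval of length $r_t$.
  By Lemma~\ref{lem:uniform}, its conditional mean is
  $\bar\zeta_t:=\langle\pi_nw_te_t\rangle_t$.
  Suppose that $t$ is in round $j$.
  All earlier rounds changed the debt by restrictions of elements of $\Pi_{j-1}$,
  so $w_t$ is the restriction of an element of $\Pi_{j-1}$.
  Let $p\in\Pi_1$ be within $2Lh^\alpha$ of $\pi_n$.
  By \eqref{eq:product}, $pw_t$ is orthogonal to $e_t$, and so
  \begin{equation}\label{eq:bias}
    |\bar\zeta_t|
    =|\langle(\pi_n-p)w_te_t\rangle_t|
    \le4L^2h^{\alpha+\beta}\|w_t\|.
  \end{equation}

  Now sum \eqref{eq:identity} over $t\le T$, multiply by $m/N$, and sum over the groups.
  Since $R_1=1$ and $0\le\mu\le1$, we obtain from \eqref{eq:bias} that
  \begin{equation}\label{eq:decomposition}
    |\hat\theta-\theta-J_0-J_1|\le D,
  \end{equation}
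  where
  \[
    J_0:=\frac1N\sum_{n=1}^N\mu(Z_n)-\theta,
    \qquad
    J_1:=\sum_S\frac mN\sum_{t=1}^T
    \bigl((\zeta_t-\bar\zeta_t)+c_t(u_t-\mu(z_t))\bigr).
  \]
  The variable $J_0$ is $\GG_0$-measurable,
  and $\E e^{\lambda J_0}\le e^{\lambda^2/(8N)}$.
  Order the terms of $J_1$ by the time $n$, and split each time step in two:
  first $(Z_n,A_n)$ is revealed, and then the rest of $\GG_n$.
  By Lemma~\ref{lem:uniform},
  $\zeta_t-\bar\zeta_t$ and $c_t(u_t-\mu(z_t))$ are martingale differences for these two half-steps.
  They lie in predictable intervals of lengths $r_t$ and $|c_t|$.
  Hoeffding's lemma gives
  \[
    \E\exp\bigl(\lambda(J_0+J_1)-\lambda^2W/8\bigr)\le1,\qquad\lambda\in\R.
  \]
  By Markov's inequality for $\pm\lambda$, where $\lambda>0$,
  with probability at least $1-\delta$ we have
  $|J_0+J_1|\le\lambda^{-1}\ln(2/\delta)+\lambda W/8$.
  Taking $\lambda:=\sqrt{8\ln(2/\delta)/v}$ yields \eqref{eq:half}.
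\end{proof}

In the rest of this appendix $N$ is sufficiently large,
and all asymptotic notation is uniform given $d,\alpha,\beta,L,\epsilon$.
Note that any fixed positive power of $h_0$ times any fixed power of $\ell$ tends to zero.

We first construct the groups of the standard tuning.
The construction uses the outlier removal technique of \cite{Blum:1998,Dunagan:2004},
and it is the reason for the rounding in the definition of $\Pi_j$.

\begin{lemma}\label{lem:groups}
  Groups can be chosen, as a function of the unordered set of units, so that:
  \begin{enumerate}
  \item[(a)]
    each group has $M/2\le m\le M$ and $2^{-\ell}\le h\le h_0$;
  \item[(b)]
    in each group, $f(z)^2\le K\langle f^2\rangle_1$ for all $f\in\Pi_\ell$ and $z\in S$;
  \item[(c)]
    for each $h>2^{-\ell}$, the groups with side $h$ contain at most $M(2/h)^d$ units in total,
    and $N_0\le MN^{1/3}$.
  \end{enumerate}
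\end{lemma}

\begin{proof}
  Go through the sides $h=2^{-\ell},2^{1-\ell},\dots,h_0$.
  While some dyadic cube of side $h$ contains at least $M$ ungrouped units,
  take $M$ of them and prune them as follows.
  The \emph{leverage} of a unit is the corresponding diagonal entry
  of the projection onto $\Pi_\ell$ on the current set.
  While some unit has leverage above $K/M$, remove it and recompute the leverages.
  The units that remain form a group, and those removed stay ungrouped.
  (Whenever there is a choice, prefer smaller marks.)

  We check that at most $M/2$ units are removed.
  Let $\phi(z)$ be the vector of all monomials of degree at most $\ell^2$
  in the coordinates of the integer point $h^{-\ell}z^\circ$.
  It has $p\le(\ell^2+1)^d$ entries, all of them integers between $0$ and $2^{\ell^4}$.
  Let $\Gamma:=\sum\phi(z)\phi(z)^\top$, the sum being over the current set,
  and let $\Delta$ be the product of the non-zero eigenvalues of $\Gamma$.
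  Up to sign, $\Delta$ is a coefficient of the characteristic polynomial of an integer matrix.
  Therefore
  \[
    1\le\Delta\le\bigl(Mp\,4^{\ell^4}\bigr)^p=\exp(O(p\ell^4)).
  \]
  The leverage of $z$ is $\phi(z)^\top\Gamma^{+}\phi(z)$, where $\Gamma^+$ is the pseudoinverse.
  Apply the matrix determinant lemma on the range of $\Gamma$.
  If the leverage is $1$, removing $z$ lowers the rank of $\Gamma$.
  If it is in $(K/M,1)$, removing $z$ preserves the rank
  and multiplies $\Delta$ by at most $1-K/M$.
  So there are $O(p\ell^4M/K)$ removals at each rank,
  and $O(p^2\ell^4M/K)=O(M/\ell)$ in total.

  This proves (a).
  The bound on the leverages means that $f(z)^2\le(K/M)\sum_Sf^2$, which gives (b).
  After side $h$ has been processed, at most $Mh^{-d}$ units are ungrouped,
  which gives (c).
\end{proof}

The next lemma shows that the debt is repaid whatever the strategy.

\begin{lemma}\label{lem:debt}
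  With the standard tuning, there is an event $E$ of probability at least $1-1/N$
  such that the following hold in every group on $E\cap\{\bar\pi_N\ge g\}$:
  \begin{enumerate}
  \item[(a)]
    all $\ell$ rounds are completed, and $m-t\ge m/\ell$ for all $t\le T$;
  \item[(b)]
    for all $t\le T$, the entries of $H_t$ are at most $2K/(m-t+1)$ in absolute value;
  \item[(c)]
    if step $t$ is in round $j$,
    and $i$ treated units have been processed in this round up to and including step $t$,
    then, for all $z\in B_{t+1}$,
    \[
      \bigl|R_{t+1}(z)-(1-i/q_j)R_{t_j}(z)\bigr|\le\ell^{-4}\|R_{t_j}\|.
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  We will exclude $O(N^3)$ events, each of probability at most $2e^{-\ell^2}$;
  their union has probability at most $1/N$.
  Fix a group $S$.
  The oscillation of each $\pi_n$ on $S$ is at most $\omega:=Lh_0^{\alpha\wedge1}$.

  (a) In this part we condition on $\FF_0$ and the unordered set of units,
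  but not on the labels.
  The arrival times of $S$ form a uniformly random $m$-element subset of $\{1,\dots,N\}$.
  Let $b_n$ be the number of them that are at least $n$.
  By Hoeffding's inequality, we may assume that
  $b_n\ge m(N-n+1)/N-\ell\sqrt m$ for all $n$.
  Then
  \[
    \frac{b_n}{N-n+1}\ge\frac mN\left(1-\frac{\ell^2}{\sqrt m}\right)
    \qquad\text{whenever }N-n+1\ge N/\ell.
  \]
  Fix $z^*\in S$.
  Let $p_n$ be the probability that $Z_n\in S$ and $A_n=1$,
  given $\FF_{n-1}$ and the set of units.
  As in Lemma~\ref{lem:uniform},
  $p_n$ is the sum of $\pi_n$ over the $b_n$ remaining units of $S$, divided by $N-n+1$.
  So $p_n\ge(m/N)(\pi_n(z^*)-\omega-\ell^2/\sqrt m)$
  for all but at most $N/\ell$ values of $n$, and
  \[
    \sum_np_n\ge m\bigl(\bar\pi_N(z^*)-2/\ell\bigr).
  \]
  Let $\tau$ be the number of treated units in $S$.
  An indicator $I$ with mean $p$ satisfies $\E e^{-I/\ell}\le\exp(-p(1-e^{-1/\ell}))$.
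  Therefore
  \[
    \E\exp\Bigl(-\tau/\ell+(1-e^{-1/\ell})\sum_np_n\Bigr)\le1.
  \]
  Excluding a further event of probability $e^{-\ell^2}$, we get
  \[
    \tau\ge\left(1-\frac1{2\ell}\right)\sum_np_n-\ell^3
    \ge m\bigl(\bar\pi_N(z^*)-3/\ell\bigr)\ge m(g-3/\ell).
  \]
  The quotas sum to at most $m(g-5/\ell)+\ell\le m(g-4/\ell)$.
  So they are all filled while at least $m/\ell$ treated units are still to come.

  (b) Let $\phi_1,\dots,\phi_p$ be a basis of $\Pi_\ell$
  that is orthonormal for the uniform distribution on $S$.
  By Lemma~\ref{lem:groups}(b), $\sum_i\phi_i(z)^2\le K$ on $S$.
  Hence $p\le K$ and $|\phi_i\phi_k|\le K$.
  Given $\GG_0$, the set $B_t$ is a uniformly random subset of $S$ of size $m-t+1$.
  If $m-t\ge m/\ell$, Hoeffding's inequality gives
  \[
    \P\left(|\langle\phi_i\phi_k\rangle_t-\langle\phi_i\phi_k\rangle_1|>\frac1{2K}
    \;\middle|\;\GG_0\right)
    \le2\exp\left(-\frac{m}{8\ell K^4}\right)\le2e^{-\ell^2}.
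  \]
  Exclude these events.
  The matrix $(\langle\phi_i\phi_k\rangle_t)$ is then within $1/2$ of the identity in operator norm.
  So $f(z)^2\le K\langle f^2\rangle_1\le2K\langle f^2\rangle_t$
  for all $f\in\Pi_\ell$, and in particular for all $f\in\Pi_j$.
  This bounds the diagonal entries of $H_t$ by $2K/(m-t+1)$.
  The other entries obey the same bound because $H_t$ is positive semidefinite.

  (c) Call step $t$ \emph{regular} if $m-t\ge m/\ell$ and $H_t$ satisfies the bound in (b).
  This is known before the step is made.
  Fix $j$ and $z\in S$.
  Put $f:=R_{t_j}/\|R_{t_j}\|$, with $f:=0$ if $R_{t_j}=0$.
  If $t$ is a regular step of round $j$ and $z\in B_t$, set
  \[
    \xi_t:=a_t\bigl((m-t)f(z_t)H_t(z,z_t)-f(z)\bigr);
  \]
  otherwise set $\xi_t:=0$.
  Then $|\xi_t|\le3K$.
  In the first case, with $z_t=Z_n$, Lemma~\ref{lem:uniform} and $H_tf=f$ give
  \begin{align*}
    \E(\xi_t\mid\GG_{n-1})
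    &=\frac{m-t}{m-t+1}\bigl(H_t(\pi_nf)\bigr)(z)-f(z)\langle\pi_n\rangle_t\\
    &=\frac{m-t}{m-t+1}\Bigl(H_t\bigl((\pi_n-\langle\pi_n\rangle_t)f\bigr)\Bigr)(z)
      -\frac{f(z)\langle\pi_n\rangle_t}{m-t+1}.
  \end{align*}
  Since $H_t$ does not increase the Euclidean norm,
  this is at most $\sqrt m\,\omega+\ell/m$ in absolute value.
  So the absolute values of the conditional means sum to at most $2\ell$.
  By Hoeffding's inequality, outside an event of probability $2e^{-\ell^2}$
  all partial sums of the centred $\xi_t$ are at most $5K\ell\sqrt m$ in absolute value.
  Those of the $\xi_t$ themselves are then at most $6K\ell\sqrt m$.

  By (a) and (b), every step made is regular.
  Hence \eqref{eq:update} gives, for $z\in B_{t+1}$,
  \[
    R_{t+1}(z)-(1-i/q_j)R_{t_j}(z)=-\frac{\|R_{t_j}\|}{q_j}\sum_{s\le t}\xi_s.
  \]
  All quotas are at least $m/\ell^2$,
  and $6K\ell^3/\sqrt m\le9\ell^3K^{-3/2}\le\ell^{-4}$.
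\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
  We first allow any plan and work on the event $E\cap\{\bar\pi_N\ge g\}$.
  Lemma~\ref{lem:debt}(c) with $i=q_j$ gives
  $\|R_{t_j}\|\le\ell^{-4(j-1)}$ and $\|R_{T+1}\|\le\ell^{-4\ell}\le1/N$.
  During the first round the debt is within $\ell^{-4}$ of a constant in $[0,1]$,
  and afterwards its norm is at most $2\ell^{-4}$.
  Thus $\|R_t\|\le2$ and $\osc R_t\le4\ell^{-4}$ for all $t$.
  In the first round $w_t=1/q_1$, and in later rounds $\|w_t\|\le\ell^{-2}/m$.
  Together with Lemma~\ref{lem:debt}(a,b), this shows that
  \begin{equation}\label{eq:sizes}
    \sum_{t=1}^T\|w_t\|\le\frac2\epsilon,
    \qquad
    r_t=o\left(\frac1m\right),
    \qquad
    c_t=
    \begin{cases}
      (1+o(1))\,a_t/(gm)&\text{in round }1,\\
      o(1/m)&\text{in later rounds}.
    \end{cases}
  \end{equation}
  The first round contains $q_1=(1+o(1))gm$ treated units.
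  Therefore $NW\le1+1/\epsilon+o(1)$,
  and the second term of \eqref{eq:half} is at most the first term of \eqref{eq:width}.

  To bound $D$, put $\gamma:=\alpha+\beta$ and $h_1:=(M/N)^{1/d}\in[2^{-\ell},1]$.
  The groups with $h\le h_1$ contribute at most $h_1^\gamma$ to $\sum_S(m/N)h^\gamma$.
  By Lemma~\ref{lem:groups}(c), each of the at most $\ell$ sides $h>h_1$
  contributes at most $2^d(M/N)h^{\gamma-d}\le2^d(M/N)^{(\gamma/d)\wedge1}$.
  Hence
  \begin{equation}\label{eq:D}
    D\le MN^{-2/3}+\frac1N
    +\frac{8L^2}{\epsilon}(1+2^d\ell)\left(\frac MN\right)^{(\gamma/d)\wedge1}.
  \end{equation}
  Since $M=\ell^{20d+25}$, this is at most the second term of \eqref{eq:width}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
  The event $E\cap\{\bar\pi_N\ge g\}$ has probability tending to $1$,
  and on it \eqref{eq:sizes} and \eqref{eq:D} hold.
  As $\alpha+\beta>d/2$, we have $\sqrt ND\to0$ in probability.
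  By \eqref{eq:decomposition}, it suffices to study $\sqrt N(J_0+J_1)$.
  Passing to subsequences, we may assume that $\Var_P\mu\to V_0$.
  Then $\sqrt NJ_0\to\mathcal N(0,V_0)$ by Lindeberg's theorem.

  Consider $\sqrt NJ_1$ as the sum of the martingale differences
  used in the proof of Theorem~\ref{thm:valid}.
  They are bounded for each $N$, since the entries of $H_t$ lie in $[-1,1]$.
  On the event above, \eqref{eq:sizes} shows that their predictable ranges are $O(N^{-1/2})$,
  so the conditional Lindeberg sums vanish for large $N$.
  On the same event their conditional variances sum to
  \[
    \sum_S\frac{m^2}{N}\sum_{t=1}^Tc_t^2\mu(z_t)(1-\mu(z_t))+o(1)
    =\frac1N\sum_{n=1}^N\frac{\mu(Z_n)(1-\mu(Z_n))}{g(Z_n)}+o(1).
  \]
  Here we used $N_0=o(N)$ and the fact that the oscillation of $\mu$ on each group is $o(1)$.
  By Chebyshev's inequality given $\FF_0$, the last expression tends to $V-V_0$ in probability.
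  So $\sqrt NJ_1\to\mathcal N(0,V-V_0)$.

  If $V_0=0$, this gives the required limit.
  Otherwise, for each $x$, the event $\{\sqrt NJ_0\le x\}$ belongs to $\GG_0$
  and its probability has a positive limit.
  Conditioning on it preserves the martingale property,
  the conditional variances, and convergence in probability.
  So $\sqrt NJ_1$ has the same limit conditionally on this event.
  Thus $\sqrt NJ_0$ and $\sqrt NJ_1$ are asymptotically independent,
  and their sum converges to $\mathcal N(0,V)$.

  Finally, by Hoeffding's inequality, with probability tending to $1$
  the sum of $a_t(u_t-\mu(z_t))$ over the first round
  is at most $\ell\sqrt m$ in absolute value in every group.
  On this event intersected with $E\cap\{\bar\pi_N\ge g\}$,
  we have $\hat p=\mu(z)+o(1)$ uniformly over all groups $S$ and $z\in S$.
  Since $\hat\theta-\theta\to0$ in probability and $N_0=o(N)$,
  Chebyshev's inequality gives $\hat V-V(g)\to0$ in probability.
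\end{proof}

\section{Proofs for Sect.~\ref{sec:necessity}}
\label{app:lower}

To prove Theorem~\ref{thm:order} we construct two priors on models.
They have different causal effects
but give the unordered sample almost the same distribution.
We take $X$ and $Y$ binary and let $Y_n\ne y$ whenever $X_n\ne\tilde x$.

Set $h:=1/\lceil(N\ln N)^{1/(2\beta+d)}\rceil$.
Divide $[0,1]^d$ into $k:=h^{-d}$ cubes of side $h$,
and let $P$ be uniform on their centres.
Let $\kappa\in(0,1/10)$ be a sufficiently small constant depending on $d,\alpha,\beta,L$.
For $s\in\{\alpha,\beta\}$, any $k$ numbers within $\kappa h^s$ of $1/2$
are the values at the centres of a $[0,1]$-valued function in $\CC(s,L)$:
add to $1/2$ suitable multiples of a non-negative smooth bump scaled to each cube.
This function is at least $1/2$ everywhere if the numbers are.
Put
\[
  b:=\kappa h^\beta,\qquad
  r:=\left\lceil\frac1{\kappa h^\alpha}\right\rceil,\qquad
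  a:=\frac1{8(r+1)},\qquad
  \lambda:=\frac N{3k}.
\]
Each centre has a sign $\sigma\in\{-1,1\}$, and $\mu=1/2+b\sigma$ there.

The decision maker knows the signs
and draws in advance independent Poisson numbers $N_1$ and $N_2$ with mean $N/3$.
During the first $N_1$ steps the propensity is $1/2$.
Then each centre is declared \emph{low} or \emph{high}.
During the next $N_2$ steps the propensity is $1/2$ at the low centres
and $1/2+1/r$ at the high ones.
After that it is $0$.
This strategy satisfies \eqref{eq:smooth}.
With probability tending to $1$ we have $N/2\le N_1+N_2\le N$,
and then $\inf\bar\pi_N\ge1/4$.

The \emph{record} of a centre in a phase is the triple of the numbers
of its untreated observations, treated failures ($U_n=0$), and treated successes ($U_n=1$).
For $x\in[-3,3]$, let $F_x$ be the law of three independent Poisson variables with means
\[
  \frac\lambda2,\qquad
  \frac\lambda2\left(\frac12-bx\right),\qquad
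  \frac\lambda2\left(\frac12+bx\right).
\]
The first-phase record of a centre with sign $\sigma$ has law $F_\sigma$.
Its second-phase record has law $F_\sigma^{\mathrm{low}}:=F_\sigma$ if the centre is low.
If the centre is high, this law is $F_\sigma^{\mathrm{high}}$, with Poisson means
\[
  \lambda\left(\frac12-\frac1r\right),\qquad
  \lambda\left(\frac12+\frac1r\right)\left(\frac12-b\sigma\right),\qquad
  \lambda\left(\frac12+\frac1r\right)\left(\frac12+b\sigma\right).
\]
Poisson means add under convolution.
So $F_x*F_\sigma^{\mathrm{low}}$ depends only on $x+\sigma$,
and $F_x*F_\sigma^{\mathrm{high}}$ depends only on $x+\sigma+2\sigma/r$.

Let $x_i:=-2+4i/r$, $i=0,\dots,r$, and define the signed measures
\[
  G_\sigma^{\mathrm{low}}:=\sigma a\sum_{i=0}^rF_{x_i-\sigma},
  \qquad
  G_\sigma^{\mathrm{high}}:=-\sigma a\sum_{i:\,x_i\ne2\sigma}F_{x_i-\sigma}.
\]

\begin{lemma}\label{lem:cancel}
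  We have $G_\sigma^{\mathrm{low}}+G_\sigma^{\mathrm{high}}=\sigma aF_\sigma$ and
  \[
    \sum_{\sigma=\pm1}G_\sigma^{o}*F_\sigma^{o}=0,
    \qquad o\in\{\mathrm{low},\mathrm{high}\}.
  \]
  Moreover, for large $N$ there is a set of \emph{typical} records
  that has $F_x$-probability at least $1-N^{-2}$ for all $x\in[-3,3]$
  and on which $|G_\sigma^o|\le F_\sigma/4$ pointwise for all $\sigma$ and $o$.
\end{lemma}

\begin{proof}
  In the first equality only the term with $x_i=2\sigma$ remains.
  For $o=\mathrm{low}$, the $i$th convolution has parameter $x_i$ for both signs,
  so the terms cancel.
  For $o=\mathrm{high}$, the parameters are $x_i+2/r$, $i=0,\dots,r-1$, when $\sigma=1$,
  and $x_i-2/r$, $i=1,\dots,r$, when $\sigma=-1$.
  These lists coincide, so the terms cancel again.

  Call a record with $f$ failures and $s$ successes typical
  if $s+f\le\lambda$ and $|s-f|\le C\sqrt{\lambda\ln N}$.
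  By the choice of $h$, we have $b^2\lambda\ln N\le\kappa^2$ and $\lambda/\ln N\to\infty$.
  Under $F_x$, the variables $s+f$ and $s-f$ have means $\lambda/2$ and $\lambda bx=o(\sqrt\lambda)$,
  and both have variance $\lambda/2$.
  So the probability bound follows from the Chernoff bound for Poisson variables
  if $C$ is a large absolute constant.
  At a typical record,
  \[
    \left|\ln\frac{F_x}{F_0}\right|
    =|s\ln(1+2bx)+f\ln(1-2bx)|
    =O\bigl(b|s-f|+b^2(s+f)\bigr)=O(\kappa),
  \]
  with absolute implied constants.
  For small $\kappa$ this gives $F_x\le2F_\sigma$,
  and so $|G_\sigma^o|\le2a(r+1)F_\sigma=F_\sigma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
  Under both priors the centres are handled independently.
  Under the first prior, the sign is uniformly distributed
  and the choice between low and high is made by a fair coin.
  Under the second prior, the sign is $\sigma$ with probability $1/2+\sigma a$.
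  If the first-phase record $\rho$ is not typical, the choice is again made by a fair coin.
  If it is typical, option $o$ is chosen with probability
  \[
    \frac{F_\sigma(\rho)/4+G_\sigma^o(\rho)}{(1/2+\sigma a)F_\sigma(\rho)}.
  \]
  By Lemma~\ref{lem:cancel}, these two numbers are non-negative and sum to $1$.

  Under the first prior, $(\sigma,\rho,o)$ has probability $F_\sigma(\rho)/4$.
  Under the second, its law is within $O(N^{-2})$ in total variation
  of the signed measure $F_\sigma(\rho)/4+G_\sigma^o(\rho)$.
  The law of the sum of the two records of a centre
  is obtained by convolving with $F_\sigma^o$ and summing over $\sigma$ and $o$.
  By Lemma~\ref{lem:cancel}, the terms $G_\sigma^o$ contribute nothing to it.
  So the laws of the summed records of all $k\le N$ centres under the two priors
  are within $O(1/N)$ of each other.

  When $N_1+N_2\le N$, the unordered sample is obtained from the summed records
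  by adding independent untreated observations until there are $N$ in total.
  This operation is the same under both priors.
  Hence the two laws of any symmetric estimator are within $o(1)$ in total variation.

  The causal effect is $1/2$ plus $b$ times the mean of the $k$ signs.
  Its prior mean is $1/2$ under the first prior and $1/2+2ab$ under the second.
  Its standard deviation is at most $b/\sqrt k$.
  This is $o(ab)$, because $a\sqrt k$ is of order $h^{\alpha-d/2}$ and $\alpha<d/2$.
  The test that chooses the second prior when $\tilde\theta_N>1/2+ab$
  errs with probability at least $1/2-o(1)$ under one of the priors.
  Under that prior, and therefore in some model in its support,
  $|\tilde\theta_N-\theta|\ge ab/2$ with probability at least $1/2-o(1)$.
  Finally, $ab$ is of order $h^{\alpha+\beta}$,
  i.e., of order $(N\ln N)^{-(\alpha+\beta)/(2\beta+d)}$.
\end{proof}

\end{document}
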